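# On the Structure of Optimal Stop-N-Go Policies via Rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stop-N-Go problem asks for the edge probabilities under which a corpus of strings is cheapest to interpret, when the interpreter may stop and restart between any two symbols. Madani's main structural result is that some optimal policy arises from the corpus conditionals by dropping (zapping) edges, and that only edges from an episode-ending symbol to an episode-starting symbol need be dropped. We give a short and complete proof, which includes the explicit solutions for corpora with a single starting or ending symbol. The proof moves the probability of the unwanted restarts onto direct edges, all at once, and then applies Gibbs' inequality. It needs no edge reversal and no accounting of costs node by node.

> "... it is an error to believe that rigor in the proof is the enemy of simplicity." (Hilbert, 1902)

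## 1. Introduction

In **Prediction Games**, a learner acquires concepts by repeatedly interpreting its input in terms of the concepts it already has (Madani, 2021). Madani (n.d.), which we call the *source paper*, isolates the underlying optimization problem for single-symbol concepts and names it **Stop-N-Go**. Two questions arise about its solutions:

1. (edge values) What probability should an optimal policy put on an edge between two concepts?
2. (edge locations) Which edges may have to be given up in favor of stopping and restarting?

The source paper answers these in its Corollary 1 and Lemma 8, which together we take as its main theorem. An edge either keeps its corpus conditional probability or gets zero, and only *end-to-start* edges need be zeroed. Most of the work lies in the second answer. The argument sketched there, the only one we know of, treats the tails of edges by decomposing the corpus cost, and then treats their heads through a symmetry under edge reversal.

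We handle both ends of an edge in one step, guided by the following principle:

*A restart that is not needed can hand its probability to the direct edge.*

The next section describes the model, and Sect. 3 states the theorem and the idea of its proof. Examples, related work and a summary follow. The complete proof is in Appendix B and uses no result from the source paper.

## 2. An Overview of the Setting

The setting is that of the source paper: unigram concepts, exact matching, left-to-right edges, and no overlap.

### 2.1 Concepts and Edges

A **corpus** $\mathcal C$ is a finite non-empty bag of strings, called **episodes**, some of which may be empty. The symbols occurring in it are the **concepts**, and they form the set $\mathcal A$. We add two helper nodes, *start* and *stop*, and draw an edge from every node of $\mathcal A\cup\{start\}$ to every node of $\mathcal A\cup\{stop\}$.

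A **weighting** $W$ puts non-negative numbers on the edges, with total at most 1 out of each node. A **policy** $Q$ is a weighting whose total is exactly 1 out of each node other than *stop*.

Let $L$ be the set of concepts that begin some episode, and $R$ the set of those that end some episode. The **end-to-start** edges are the edges $u\to v$ with $(u,v)\in R\times L$.

### 2.2 Interpreting a Corpus

A **gap** $uv$ is a place in an episode where $u$ is immediately followed by $v$. An **interpretation** $\mathcal I$ cuts the corpus at some of its gaps. Each resulting piece $u_1\cdots u_k$ is read as the **chain**
$$start\to u_1\to\cdots\to u_k\to stop,$$
and an empty episode is read as $start\to stop$. We write $W(\mathcal I)$ for the product of the weights of all edges in these chains, with repetitions.

The weight of stopping at $u$ and restarting at $v$ is
$$S_W(u,v)=W(u\to stop)\,W(start\to v)\qquad(u,v\in\mathcal A).$$
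Pairing the last edge of each non-empty episode with its first edge groups $W(\mathcal I)$ into the factors of Table 1. The pair $(u,v)$ in the third row always belongs to $R\times L$.

| Place in the corpus | Factor |
|---|---|
| an uncut gap $uv$ | $W(u\to v)$ |
| a cut gap $uv$ | $S_W(u,v)$ |
| the ends of an episode with last symbol $u$ and first symbol $v$ | $S_W(u,v)$ |
| an empty episode | $W(start\to stop)$ |

Table 1: The factors of $W(\mathcal I)$.

## 3. The Stop-N-Go Cost Minimization Problem

### 3.1 Problem Formulation

**Definition 1.** *(Stop-N-Go) The cost of a policy is $cost_Q(\mathcal C)=-\log\max_{\mathcal I}Q(\mathcal I)$. An interpretation attaining this maximum is optimal for $Q$. A policy is optimal if no policy has lower cost.*

**Definition 2.** *(conditionals) Suppose the chains of $\mathcal I$ leave node $x$ a total of $N(x)$ times. Then $P_{\mathcal I}(x\to y)$ is the fraction of these departures that go to $y$. When $\mathcal I$ has no cuts, the policy $P_{\mathcal I}$ is written $P_{\mathcal C}$ and called the plain-conditionals policy.*

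Every $N(x)$ with $x\ne stop$ is positive, so $P_{\mathcal I}$ is well defined. Our only tool is the standard fact that relative frequencies maximize likelihood.

**Lemma 1.** *(Gibbs' inequality) For every weighting $W$ and interpretation $\mathcal I$, we have $W(\mathcal I)\le P_{\mathcal I}(\mathcal I)$.*

This also shows that nothing is lost by leaving unused symbols out of $\mathcal A$, since deleting them from a policy leaves a weighting.

**Definition 3.** *(zapping) For $Z\subseteq\mathcal A\times\mathcal A$, let $\mathcal I_Z$ cut exactly the gaps $uv$ with $(u,v)\in Z$. The policy obtained by zapping $Z$ is $Q_Z=P_{\mathcal I_Z}$.*

Each occurrence of a concept is left exactly once, wherever the cuts are. Hence, for $u,v\in\mathcal A$,
$$
\begin{aligned}
Q_Z(u\to v)&=\begin{cases}0&\text{if }(u,v)\in Z,\\ P_{\mathcal C}(u\to v)&\text{otherwise,}\end{cases}\\
Q_Z(u\to stop)&=P_{\mathcal C}(u\to stop)+\sum_{v:\,(u,v)\in Z}P_{\mathcal C}(u\to v).
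\end{aligned}\tag{1}
$$
The start probabilities are recomputed from the chains, as in Example 4 and Appendix C.3.1 of the source paper. Example 2 below shows that this is necessary.

**Theorem 1.** *Let $\mathcal C$ be any corpus.*

*(a) There is a set $Z\subseteq R\times L$ such that $Q_Z$ is optimal.*

*(b) Suppose no episode is empty. Let $Z=X\times Y$, where $R\subseteq X\subseteq\mathcal A$, $L\subseteq Y\subseteq\mathcal A$, and $|X|=1$ or $|Y|=1$. Then $Q_Z$ is optimal.*

*In both cases the cost is finite, and $\mathcal I_Z$ is optimal for $Q_Z$.*

The idea is that a policy offers two routes from $u$ to $v$, the direct edge and the restart. Probability can be shifted between them, provided the restart weights keep their product form. For (a), we keep the restart weights on $R\times L$ and shift all the others to the direct edges. For (b), any single row or column has product form, so all the weight on $Z$ can go to the restarts. In neither case does a factor in Table 1 decrease.

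### 3.2 Summary and Discussion

Theorem 1 contains every clause of the source paper's result. In that paper's numbering:

- **Corollary 1.** By Eq. 1, the optimal policy $Q^*=Q_Z$ has $Q^*(u\to v)\in\{0,P_{\mathcal C}(u\to v)\}$ and $Q^*(u\to stop)\ge P_{\mathcal C}(u\to stop)$. It also equals the conditionals of its optimal interpretation $\mathcal I_Z$.
- **Lemma 8, part 1.** In (a), the concepts with positive start probability are exactly those in $L$. Each of them begins a chain, and each cut starts a new chain at a member of $L$.
- **Lemma 8, part 2.** In (a), only end-to-start edges are zapped. If no such edge occurs as a gap, then $\mathcal I_Z$ has no cuts and $P_{\mathcal C}$ is optimal.
- **Lemma 8, part 3.** Suppose no episode is empty. If $L=\{v\}$, then (b) applies to both $\mathcal A\times\{v\}$ and $R\times\{v\}$. If $R=\{u\}$, it applies to both $\{u\}\times\mathcal A$ and $\{u\}\times L$.

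## 4. Examples

**Example 1.** (rerouting) Take $\mathcal C=\{\mathbf{abab}\}$, so that $R\times L=\{(\mathbf b,\mathbf a)\}$. Let $Q$ start uniformly on $\{\mathbf a,\mathbf b\}$ and always stop. It gives probability $1/16$ to the interpretation $\mathbf{a|b|a|b}$. The rerouting in Appendix B.2 produces
$$W(start\to\mathbf a)=1,\qquad W(\mathbf a\to\mathbf b)=W(\mathbf b\to stop)=\tfrac12,$$
which gives the same value $1/16$ to $\mathbf{ab|ab}$. Passing to the conditionals of $\mathbf{ab|ab}$ raises the value to 1.

**Example 2.** (start edges must be recomputed) On $\{\mathbf{aa},\mathbf b\}$, the plain conditionals give probability $1/16$. Zapping $\mathbf a\to\mathbf a$ gives $1/8$ with the old start probabilities, and the optimum $4/27$ with the new ones.

**Example 3.** (other optima can exist) On $\{\mathbf{aab}\}$ no end-to-start edge occurs, so $P_{\mathcal C}$ is optimal, with probability $1/4$. Zapping $\mathbf a\to\mathbf a$ also gives $1/4$. Thus part (a) cannot be asserted of every optimal policy.

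## 5. Related Work

The problem and the statement of the theorem are due to Madani (n.d.), and we share some ingredients with that paper. Treating equal gaps alike and then re-estimating by Gibbs' inequality (Cover & Thomas, 1991) is how its Corollary 1 is obtained. The proof of its Lemma 10 observes that the better of the two routes out of a node gives a sub-distribution, which is close to our treatment of the nodes outside $R$.

What we add is the opposite rescaling of start and stop edges, which also removes restarts into nodes outside $L$. The resulting weighting replaces the source paper's cost decomposition (its Eq. 5), its Lemmas 9 and 10, and its use of edge reversal (its Lemma 7). There are then no left and right arguments to reconcile. The same idea proves part 3 of its Lemma 8, for which no separate argument is given there.

Maximizing jointly over parameters and hidden paths is the objective of Viterbi training (Juang & Rabiner, 1990). Allahverdyan & Galstyan (2011) show, for a solvable class of hidden Markov models, that this objective sets some transition probabilities to zero. Writing a transition kernel as a product-form restart plus a remainder is the idea of Nummelin (1978) splitting. Bypassing a silent transition and shifting a factor along paths are familiar from $\epsilon$-removal and weight pushing in weighted automata (Mohri, 2009). We borrow these viewpoints but need none of the associated theorems.

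## 6. Summary

The two ends of an episode act like a forced restart from $R$ to $L$, and no other restart is forced. All other restarts can therefore give their probability to direct edges, after which Gibbs' inequality yields the structure theorem. The proof does not say which subset of $R\times L$ is best in general, so the source paper's questions on hardness and approximation are not addressed here.

## Appendix A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $L$, $R$ | concepts that begin, or end, an episode ($\mathcal A_{left}$, $\mathcal A_{right}$ in the source paper) |
| $W(\mathcal I)$ | product of the edge weights used by $\mathcal I$ |
| $S_W(u,v)$ | restart weight $W(u\to stop)\,W(start\to v)$ |
| $P_{\mathcal I}$ | conditionals of the chains of $\mathcal I$ |
| $P_{\mathcal C}$ | plain conditionals ($Q_{pc}$ in the source paper) |
| $\mathcal I_Z$, $Q_Z$ | the interpretation cutting the gaps in $Z$, and its conditionals |

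Table 2: The main notation.

## Appendix B. Proofs

### B.1 Gibbs' Inequality

*Proof of Lemma 1.* We may assume $W(\mathcal I)>0$. Let $e$ range over the out edges of $x$ that $\mathcal I$ uses. Since $\ln t\le t-1$,
$$
\ln\frac{W(\mathcal I)}{P_{\mathcal I}(\mathcal I)}
=\sum_x N(x)\sum_e P_{\mathcal I}(e)\ln\frac{W(e)}{P_{\mathcal I}(e)}
\le\sum_x N(x)\sum_e\big(W(e)-P_{\mathcal I}(e)\big)\le 0.\qquad\square
$$

### B.2 Rerouting

*Proof of Theorem 1.* There are finitely many interpretations, so by Lemma 1 some policy $Q$ and interpretation $\mathcal I$ jointly maximize $Q(\mathcal I)$, and the maximum is positive. In each part it suffices to find a weighting $W$ with
$$W(\mathcal I_Z)\ge Q(\mathcal I).\tag{2}$$
Indeed, Lemma 1 then gives $Q_Z(\mathcal I_Z)\ge Q(\mathcal I)$, so $(Q_Z,\mathcal I_Z)$ is also a maximizing pair.

For $u,v\in\mathcal A$, let
$$T(u,v)=Q(u\to v)+S_Q(u,v)$$
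be the combined weight of the two routes from $u$ to $v$. Since $\sum_v S_Q(u,v)\le Q(u\to stop)$, we have $\sum_v T(u,v)\le1$.

**Part (a).** Let $\sigma=\sum_{v\in L\cup\{stop\}}Q(start\to v)$. The first edge of any episode contributes to this sum, so $0<\sigma\le1$. Define
$$
\begin{aligned}
W(start\to v)&=Q(start\to v)/\sigma &&\text{for } v\in L\cup\{stop\},\\
W(u\to stop)&=\sigma\,Q(u\to stop)&&\text{for } u\in R,\\
W(u\to v)&=Q(u\to v)&&\text{for }(u,v)\in R\times L,\\
W(u\to v)&=T(u,v)&&\text{for all other }(u,v)\in\mathcal A\times\mathcal A,
\end{aligned}
$$
and give the remaining edges weight 0.

This is a weighting. The total out of *start* is 1. At $u\in R$, the stop edge loses $(1-\sigma)\,Q(u\to stop)$, which is exactly what the edges into $\mathcal A\setminus L$ gain. At $u\notin R$, the total is $\sum_vT(u,v)\le1$.

Take
$$Z=\{(u,v)\in R\times L:\ S_Q(u,v)>Q(u\to v)\}.$$
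On $R\times L$ the factor $\sigma$ cancels, so $S_W=S_Q$ there. Now compare the two sides of Eq. 2 using Table 1. On the right, a gap $uv$ contributes either $Q(u\to v)$ or $S_Q(u,v)$. On the left, it contributes their maximum if $(u,v)\in R\times L$, and their sum otherwise. The ends of a non-empty episode contribute equally to both sides. An empty episode contributes $1/\sigma\ge1$ times as much on the left. This proves Eq. 2.

**Part (b).** The restriction of $T$ to $Z=X\times Y$ is a single non-negative row or column. So we can write $T(u,v)=b(u)\,a(v)$ on $Z$, with $b\ge0$ and $a$ a probability distribution on $Y$. Define
$$
\begin{aligned}
W(start\to v)&=a(v)&&\text{for }v\in Y,\\
W(u\to stop)&=b(u)&&\text{for }u\in X,\\
W(u\to v)&=T(u,v)&&\text{for }(u,v)\in(\mathcal A\times\mathcal A)\setminus Z,
\end{aligned}
$$
and give the remaining edges weight 0. The total out of *start* is 1, and the total out of a concept $u$ is $\sum_vT(u,v)\le1$, so $W$ is a weighting.

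We have $S_W=T$ on $Z\supseteq R\times L$, and there are no empty episodes. Hence every factor of $W(\mathcal I_Z)$ in Table 1 is the corresponding $T(u,v)$. The matching factor of $Q(\mathcal I)$ is one of the two summands of $T(u,v)$. This proves Eq. 2. $\square$
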